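\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\joint}{\textsc{Joint}}
\newcommand{\prob}[1]{\mathbb{P}\left[#1\right]}

\begin{document}

\title{A Short Proof For Sampling The Joint Top-$k$ Mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Gillenwater, Joseph, Mu\~noz Medina, and Ribero that the joint exponential mechanism for selecting $k$ of $d$ items can be sampled exactly in time $O(dk\log(k)+d\log(d))$ and space $O(dk)$. Their proof partitions the output sequences into classes of equal loss. We instead draw a random threshold and return a uniformly random sequence whose loss is at most that threshold. The analysis consists of one counting lemma and a telescoping sum.
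\end{abstract}

\section{Introduction}

In private top-$k$ selection, users contribute to the counts of $d$ items, and an analyst wants a ranked list of the $k$ most popular items subject to differential privacy (DP)~\cite{DMNS06}. Gillenwater, Joseph, Mu\~noz Medina, and Ribero~\cite{GJMR22} proposed choosing the whole list with one call to the exponential mechanism~\cite{MT07}. Their mechanism, \joint, has $d!/(d-k)!$ possible outputs. Their main theorem (\cite[Theorems 1.1 and 3.9]{GJMR22}) says that it can nevertheless be sampled in time nearly linear in $dk$.

\subsection{Our Contributions}

We reprove this theorem using a different sampler with the same output distribution and the same worst-case bounds.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]
The $\eps$-DP mechanism \joint{} has an exact sampler using time $O(dk\log(k)+d\log(d))$ and space $O(dk)$.
\end{theorem}

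The loss of a sequence is a maximum over its $k$ positions. The original proof assigns each sequence to one position and item attaining this maximum, and much of its work goes into maintaining that partition. It perturbs a matrix of utilities to break ties, determines which classes are empty, counts and samples sequences with one position held fixed, tracks $k$ counters from one class to the next, and finally undoes the perturbation. This takes five lemmas and a calculation in an appendix.

We use no partition. \joint{} is a mixture of uniform distributions on the overlapping sets $\{\text{loss}\le t\}$, and membership in such a set does not depend on where the maximum is attained. There is therefore no tie-breaking rule, no fixed position, and no empty class. There are also no counters to track, because the sizes of these sets are prefix products of a single explicit list.

\subsection{Related Work}

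We keep three ideas from Gillenwater et al.~\cite{GJMR22}: only $O(dk)$ count differences matter, they can be ordered by merging $k$ sorted lists, and sequence counts are products that can be updated along this order. The product formula for one-sided restrictions on a permutation is classical; see Diaconis, Graham, and Holmes~\cite{DGH01}.

The closest later work is by Wu and Zhang~\cite{WZ24}, who recast \joint{} in a ``group by'' framework. They replace the perturbation by recording the first position that attains the loss, and so treat the positions before, at, and after it separately.\footnote{Our comparison is with Sections 4.1 and 6 of~\cite{WZ24}. That paper also refers to a short proof of the theorem in its Appendix A, which we were unable to consult.} They obtain time $O(d+nk)$ for $n$ users, and time $O(d+k^2\log(d)/\eps)$ for a modified mechanism with truncated loss. Neither bound implies Theorem~\ref{thm:main}. Shekelyan and Loukides~\cite{SL22} also partition outputs into classes of equal loss, for a different mechanism that selects unordered sets.

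Drawing a level and then a uniform point of the corresponding set is a standard device. It underlies slice sampling~\cite{N03}, and Hardt and Talwar~\cite[Remark 4.2]{HT10} sample their $K$-norm mechanism by drawing a radius and then a uniform point of a ball. Our sampler is a discrete analogue of theirs. Our contribution is to apply the device to \joint{} and observe how much of the analysis it removes.

\section{Preliminaries}

\paragraph{Notation.} Fix $d\ge2$, $1\le k\le d$, and $\eps>0$. Write $[m]$ for $\{1,\ldots,m\}$ and $\calS$ for the set of sequences of $k$ distinct items. Let $q=e^{-\eps/2}\in(0,1)$, with $q^\infty=0$.

A dataset holds one vector in $\{0,1\}^d$ per user, and the sum of these vectors gives the item counts. We number the items so that the counts satisfy $c_1\ge\cdots\ge c_d$.

\begin{definition}[\cite{GJMR22}]
The \emph{loss} of $S=(s_1,\ldots,s_k)\in\calS$ is $L(S)=\max_{i\in[k]}(c_i-c_{s_i})$. \joint{} is the exponential mechanism on $\calS$ with utility $u^*=-L$ and sensitivity $1$, that is,
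\begin{equation}
\label{eq:joint}
  \prob{\text{output } S}\ \propto\ \exp\left(\frac{\eps u^*(S)}{2}\right)=q^{L(S)}.
\end{equation}
\end{definition}

Note that $L(S)\ge c_1-c_{s_1}\ge0$.

\begin{definition}[\cite{DMNS06}]
A mechanism is \emph{$\eps$-DP} if adding or removing one user changes the probability of any set of outputs by a factor of at most $e^{\eps}$.
\end{definition}

\joint{} is $\eps$-DP by the usual argument~\cite{MT07,GJMR22}. Adding a user raises the count of each item by $0$ or $1$, and hence raises the $i^{th}$ largest count by $0$ or $1$. The loss of a fixed sequence of items therefore moves by at most $1$. Each weight in~\eqref{eq:joint}, and the sum of the weights, changes by a factor of at most $e^{\eps/2}$, so their ratio changes by a factor of at most $e^\eps$.

We measure cost as in~\cite{GJMR22}: a number occupies one unit of space, and an arithmetic operation, comparison, exponential, or uniform random draw takes one unit of time.

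\section{A Threshold Sampler for \joint}

For a threshold $t\ge0$, let
\[
  B(t)=\{S\in\calS \mid L(S)\le t\}.
\]
Suppose we draw $t$ with density proportional to $|B(t)|\,q^t$ and then draw $S$ uniformly from $B(t)$. The factor $|B(t)|$ cancels, so $S$ has probability proportional to $\int_{L(S)}^\infty q^t\,dt\propto q^{L(S)}$, as~\eqref{eq:joint} requires. To make this an algorithm, we need to count and sample the elements of $B(t)$.

\subsection{Counting and Sampling Sequences}

Let $P=\{(i,j)\mid i\in[k],\ i<j\le d\}$, and call $c_i-c_j\ge0$ the \emph{gap} of the pair $(i,j)\in P$.

\begin{lemma}
\label{lem:ball}
Fix $t\ge0$. For $i=1,\ldots,k$ in turn, draw $s_i$ uniformly from the unused items $j$ with $c_i-c_j\le t$. The resulting sequence is uniform on $B(t)$, and
\[
  |B(t)|=\prod_{\substack{(i,j)\in P\\ c_i-c_j\le t}}\frac{j-i+1}{j-i}.
\]
\end{lemma}

\begin{proof}
Since the counts are sorted, the items $j$ with $c_i-c_j\le t$ form a prefix $[n_i]$, where $n_i\ge i$ and $n_1\le\cdots\le n_k$. The items used before step $i$ all lie in $[n_i]$, so step $i$ has exactly $n_i-i+1\ge1$ options, whatever the earlier choices were. All possible outcomes are thus equally likely, and by the definition of $L$ they are precisely the elements of $B(t)$. Hence
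\[
  |B(t)|=\prod_{i=1}^k(n_i-i+1)=\prod_{i=1}^k\ \prod_{j=i+1}^{n_i}\frac{j-i+1}{j-i}.\qedhere
\]
\end{proof}

\subsection{Overall Algorithm}

The set $B(t)$ changes only when $t$ reaches a gap, so it is enough to draw the interval between consecutive gaps that contains $t$. Algorithm~\ref{alg:main} does this. Pairs with equal gaps may be listed in any order.

\begin{algorithm}[H]
\begin{algorithmic}[1]
  \STATE {\bfseries Input:} Item counts, sequence length $k$, privacy parameter $\eps$
  \STATE Number the items so that $c_1\ge\cdots\ge c_d$
  \STATE List $P$ as $(i_1,j_1),\ldots,(i_M,j_M)$ with gaps $g_1\le\cdots\le g_M$; set $g_0\gets0$ and $g_{M+1}\gets\infty$
  \STATE Set $N_0\gets1$ and $N_a\gets N_{a-1}\cdot\frac{j_a-i_a+1}{j_a-i_a}$ for $a=1,\ldots,M$
  \STATE Draw $a\in\{0,\ldots,M\}$ with probability proportional to $w_a=N_a\left(q^{g_a}-q^{g_{a+1}}\right)$
  \STATE For $i=1,\ldots,k$, draw $s_i$ uniformly from the unused items $j$ with $c_i-c_j\le g_a$
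  \STATE {\bfseries Output:} The items $(s_1,\ldots,s_k)$, under their original names
\end{algorithmic}
\caption{Threshold sampler for \joint}
\label{alg:main}
\end{algorithm}

\begin{theorem}
\label{thm:main}
Algorithm~\ref{alg:main} has exactly the output distribution~\eqref{eq:joint}, and in particular is $\eps$-DP. In the worst case it uses time $O(dk\log(k)+d\log(d))$ and space $O(dk)$.
\end{theorem}

\begin{proof}
\textbf{Distribution}: The weights $w_a$ are nonnegative, and their sum $Z$ is at least $w_M>0$. An index $a$ can be drawn only if $g_a<g_{a+1}$. In that case the first $a$ pairs are exactly those with gap at most $g_a$, so by Lemma~\ref{lem:ball}, line~6 returns each element of $B(g_a)$ with probability $1/N_a$.

Fix $S\in\calS$. Its loss is one of $g_0,\ldots,g_M$, since it is either $0$ or a positive difference $c_i-c_{s_i}$, which forces $s_i>i$. Therefore
\[
  \prob{\text{output } S}
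  =\sum_{a\,:\,g_a\ge L(S)}\frac{w_a}{Z}\cdot\frac{1}{N_a}
  =\frac1Z\sum_{a\,:\,g_a\ge L(S)}\left(q^{g_a}-q^{g_{a+1}}\right)
  =\frac{q^{L(S)}}{Z},
\]
where $a$ ranges over $\{0,\ldots,M\}$. This is~\eqref{eq:joint}.

\textbf{Runtime and space}: Line~2 takes time $O(d\log(d))$. For each $i$, the list $(i,i+1),\ldots,(i,d)$ is already ordered by gap. Line~3 builds these $k$ lists, of total length $M<dk$, and combines them in $\lceil\log_2(k)\rceil$ rounds of pairwise merging, each taking time $O(dk)$. Lines~4 and~5 take time $O(dk)$. So does line~6, which marks the used items and scans all $d$ items at each step. The total is $O(dk\log(k)+d\log(d))$, and $O(dk)$ numbers are stored.
\end{proof}

\paragraph{Example.} Take counts $(10,5,1,1)$ and $k=2$. The pairs $(2,3),(2,4),(1,2),(1,3),(1,4)$ have gaps $4,4,5,9,9$ and give $(N_0,\ldots,N_5)=(1,2,3,6,9,12)$. The weights are
\[
  1-q^4,\quad 0,\quad 3(q^4-q^5),\quad 6(q^5-q^9),\quad 0,\quad 12q^9,
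\]
with a zero at each tie. They sum to $Z=1+2q^4+3q^5+6q^9$. For $\eps=1$, the sequence $(1,2)$ has probability $1/Z\approx0.63$, matching the value reported in~\cite[Appendix D]{GJMR22}.

\paragraph{Linear space.} The space bound can be lowered to $O(d)$ within the same time bound. A heap holding the next pair from each of the $k$ lists produces the pairs in order, and $w_a$ depends only on the running product and two consecutive gaps. Compute $Z$ in one pass, draw $U$ uniformly from $[0,Z)$, and stop a second pass at the first $a$ with $w_0+\cdots+w_a>U$. Line~6 needs only $g_a$ and the counts.

\section{Conclusion}

Writing \joint{} as a mixture of uniform distributions on sublevel sets reduces its sampling theorem to a telescoping product, which counts each set, and a telescoping sum, which recovers the exponential weights. Since the output distribution is unchanged, the accuracy results of~\cite{GJMR22} apply to Algorithm~\ref{alg:main} as they stand. Like the original analysis, ours assumes exact arithmetic, and we have not studied finite-precision implementations.

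\begin{thebibliography}{9}

\bibitem{DGH01}
P.~Diaconis, R.~Graham, and S.~P. Holmes.
Statistical problems involving permutations with restricted positions.
In \emph{State of the Art in Probability and Statistics}, IMS Lecture Notes--Monograph Series 36, 2001.

\bibitem{DMNS06}
C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith.
Calibrating noise to sensitivity in private data analysis.
In \emph{Theory of Cryptography Conference (TCC)}, 2006.

\bibitem{GJMR22}
J.~Gillenwater, M.~Joseph, A.~Mu\~noz Medina, and M.~Ribero.
A joint exponential mechanism for differentially private top-$k$.
In \emph{International Conference on Machine Learning (ICML)}, PMLR 162:7570--7582, 2022.
Numbering follows arXiv:2201.12333.

\bibitem{HT10}
M.~Hardt and K.~Talwar.
On the geometry of differential privacy.
In \emph{Symposium on Theory of Computing (STOC)}, 2010. arXiv:0907.3754.

\bibitem{MT07}
F.~McSherry and K.~Talwar.
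Mechanism design via differential privacy.
In \emph{Foundations of Computer Science (FOCS)}, 2007.

\bibitem{N03}
R.~M. Neal.
Slice sampling.
\emph{Annals of Statistics}, 31(3):705--767, 2003.

\bibitem{SL22}
M.~Shekelyan and G.~Loukides.
Differentially private top-$k$ selection via canonical Lipschitz mechanism.
arXiv:2201.13376, 2022.

\bibitem{WZ24}
H.~Wu and H.~Zhang.
Faster differentially private top-$k$ selection: A joint exponential mechanism with pruning.
In \emph{Advances in Neural Information Processing Systems (NeurIPS)}, 2024. arXiv:2411.09552.

\end{thebibliography}

\end{document}
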